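\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\par\noindent\textbf{Proof.}\ }{\hfill$\square$\par\medskip}

\newcommand{\E}{\mathbb E}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Duality Gap Convergence of Randomly Linearized ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a smooth plus strongly convex problem with condition number $\kappa$, the standard ADMM converges on the time scale $\sqrt\kappa$ and the linearized ADMM on the time scale $\kappa$. We determine the optimal worst case rate of the expected duality gap when each iteration is a standard one with probability $p$ and a linearized one otherwise. The time scale is $\sqrt\kappa$ for $p\ge2/3$, and it is $\kappa$ for every fixed $p<2/3$. If the standard iterations may be preconditioned, the threshold moves to $p=1/3$, and the time scale at that threshold is $\kappa^{2/3}$. The upper and lower bounds match up to absolute constants for all $p$ and $\kappa$.
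\end{abstract}

\section{Introduction}

We study the convex program
\begin{equation}
\min_{w,v}\ [\phi(w)+g(v)]\qquad\text{subject to}\quad Aw-Bv=c, \label{eq:prob}
\end{equation}
where $\phi$ is convex and $1/\gamma$ smooth, $g$ is closed, proper and $\lambda$ strongly convex, $A$ is square and invertible, and $B\neq0$. Let $\kappa=\sigma_{\max}(B)^2/(\lambda\gamma\,\sigma_{\min}(A)^2)$.

Tang and Zhang \cite{TZ} compared two versions of the Alternating Direction Method of Multipliers (ADMM) for \eqref{eq:prob}. The standard version minimizes the augmented Lagrangian exactly in $w$. With the best penalty, its duality gap converges at the accelerated rate $1-\Theta(1/\sqrt\kappa)$. The linearized version replaces $\phi$ by a quadratic upper model, so it needs only one gradient of $\phi$ per iteration, but its rate is $1-\Theta(1/\kappa)$.

The two methods differ in a single line, and each converges for every penalty. This suggests a question: \emph{what fraction of the iterations must be exact in order to keep the accelerated rate?} Algorithm~\ref{algo} makes the choice by an independent coin flip and changes nothing else. For $p=1$ it is Algorithm~1 of \cite{TZ} with preconditioner $H=h_0A^\top A$, and $h_0=0$ gives the standard exact step. For $p=0$ it is Algorithm~2 of \cite{TZ} with $H=hA^\top A$. The matrix $G$ is symmetric positive semi-definite.

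\begin{algorithm}
\begin{algorithmic}[1]
\STATE Input $w^0,v^0,\alpha^0$
\FOR{$t=1,2,\ldots$}
\STATE $v^t=\arg\min_v\,[g(v)-\ip{\alpha^{t-1}}{Bv}+\frac\rho2\|Aw^{t-1}-Bv-c\|^2+\frac\rho2\|v-v^{t-1}\|_G^2]$
\STATE with probability $p$ (exact step): $\phi_t(w)=\phi(w)+\frac{h_0}2\|A(w-w^{t-1})\|^2$
\STATE otherwise (linearized step): $\phi_t(w)=\ip{\nabla\phi(w^{t-1})}{w}+\frac h2\|A(w-w^{t-1})\|^2$
\STATE $w^t=\arg\min_w\,[\phi_t(w)+\ip{\alpha^{t-1}}{Aw}+\frac\rho2\|Aw-Bv^t-c\|^2]$
\STATE $\alpha^t=\alpha^{t-1}+\rho(Aw^t-Bv^t-c)$
\ENDFOR
\end{algorithmic}
\caption{Randomly Linearized ADMM}
\label{algo}
\end{algorithm}

One might expect the two rates to average, so that any fixed $p>0$ gives acceleration. Instead there is a sharp transition. With optimally chosen parameters, the worst case rate of the expected duality gap is $1-1/N$, where $N$ has the following order for fixed $p$.
\begin{center}
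\begin{tabular}{l|cccc}
 & $p<\frac13$ & $p=\frac13$ & $\frac13<p<\frac23$ & $p\ge\frac23$\\[2pt]\hline
standard exact steps ($h_0=0$) & $\kappa$ & $\kappa$ & $\kappa$ & $\sqrt\kappa$\\
preconditioned exact steps (best $h_0\ge0$) & $\kappa$ & $\kappa^{2/3}$ & $\sqrt\kappa$ & $\sqrt\kappa$
\end{tabular}
\end{center}

The number $2/3$ can be seen in one dimension. In the accelerated regime $\rho\ll h$, so a linearized step barely moves $w$ in directions where $\phi$ is flat. Consider the limit in which it does not move $w$ at all. Take $A=B=1$, $c=0$, $\phi=0$, and let $g$ be the indicator of $\{0\}$. A standard exact step leaves $\alpha=0$. After $j$ linearized steps $\alpha=j\rho w$, and the next exact step replaces $w$ by $-jw$. Since $j$ is geometric,
\begin{equation}
\E j^2=\frac{(1-p)(2-p)}{p^2}\le1\quad\Longleftrightarrow\quad p\ge\frac23 . \label{eq:geom}
\end{equation}
The main work is to show that no convex problem, in any dimension, has a larger threshold. We do this with a non-quadratic Lyapunov function that contains the \emph{product} of the norms of the primal and dual residuals. The same argument shows that ADMM for nonsmooth convex problems tolerates the random omission of its $w$-update with any probability below $1/3$, and that this is sharp.

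Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:main} gives the upper and lower bounds. Section~\ref{sec:num} evaluates them at the usual penalty, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Related Work on Deterministic and Randomized ADMM}
\label{sec:related}

We know of no earlier analysis of Algorithm~\ref{algo} with $0<p<1$. The nearest results fall into two groups.

\subsection{Results for Deterministic ADMM}

The endpoints $p=0$ and $p=1$ are treated in \cite{TZ}, from which we take the setting and the form of the duality gap. Linear rates for exact methods under the same kind of regularity also appear in \cite{CP,DY,Gis}. Linearized ADMM can be accelerated by adding momentum or varying its parameters \cite{OCLP,Xu}, which leads to different algorithms from the one studied here.

A linearized step can be viewed as an inexact solve, or as a change of the proximal term. Inexact ADMM is usually analyzed under summable or relative error conditions \cite{EB,EY}. Variable proximal terms are handled when they are monotone or have summable variation \cite{HLHY,BBC}, and \cite{GeNI} gives a framework for inexact solves of varying quadratic models. In Algorithm~\ref{algo} no error condition is enforced, and the weight of the quadratic term jumps between $\rho+h_0$ and $\rho+h$ forever. In Corollary~\ref{cor:acc} the ratio of these weights is $1+\sqrt\kappa$.

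The closest analysis technically is that of Banert, Upadhyaya and Giselsson \cite{BUG}. They proved convergence of the deterministic Chambolle--Pock method for extrapolation parameters above $1/2$, with a step size bound that is sharp on the saddle function $xy$. Like them, we use differences of function values to pay for missing extrapolation, and one of our lower bounds perturbs the same saddle function. Our estimate of the primal residual is a relative of the residual monotonicity of He and Yuan \cite{HY}.

\subsection{Results for Randomized ADMM}

Several methods evaluate a proximal map only with probability $p$, and they modify the iteration to compensate. Stochastic PDHG \cite{CERS} multiplies the extrapolation by $1/p$. The method of \cite{GXZ} shortens the multiplier step. Asynchronous and loss tolerant ADMM \cite{IBCH,BTCS} freeze the dual information attached to an inactive block. RandProx \cite{CR}, which extends ProxSkip \cite{MMSR}, rescales its steps according to $p$. Weighting the Lyapunov function by the inverse of the mean step, as we do in \eqref{eq:U}, is standard in this literature.

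Modified methods can reach the time scale $\sqrt\kappa/p$. Indeed, it suffices to freeze all variables whenever no exact step is taken. Our lower bounds therefore concern the ADMM iteration and are not oracle lower bounds. They show that below the threshold, running a linearized iteration is worse than doing nothing. Our upper bounds show that above it no compensation is needed: lines 3 and 7 need not know $p$ or the outcome of the coin.

\section{Main Results}
\label{sec:main}

We give upper bounds for standard and for preconditioned exact steps, and then show that both are of optimal order.

\subsection{Notations}

Let $(w_*,v_*,\alpha_*)$ satisfy
\begin{equation}
Aw_*-Bv_*=c,\qquad -A^\top\alpha_*\in\partial\phi(w_*),\qquad B^\top\alpha_*\in\partial g(v_*). \label{eq:kkt}
\end{equation}
The Bregman divergences $D_\phi(w_*,\cdot)$ and $D_g(v_*,\cdot)$ are taken with these subgradients. Put
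\[
L=\frac1{\gamma\,\sigma_{\min}(A)^2},\qquad
\mu=\frac{\lambda}{\sigma_{\max}(B)^2+\sigma_{\max}(G)},\qquad \kappa=\frac L\mu .
\]
For $G=0$ this is the $\kappa$ of the introduction. We assume $\rho>0$, $h_0\ge0$ and $h\ge L$. The last condition is the requirement $\sigma_{\min}(H)\ge1/\gamma$ of \cite{TZ}. The relative lengths of the two steps, and their mean, are
\[
\tau=\frac\rho{\rho+h_0},\qquad \eps=\frac\rho{\rho+h},\qquad m=p\tau+q\eps,\qquad\text{where } q=1-p .
\]

The dual objective is $D(\alpha)=-\phi^*(-A^\top\alpha)-g^*(B^\top\alpha)-\ip{\alpha}{c}$. We measure the unrestricted duality gap of the last iterate,
\[
\Gap_t=\phi(A^{-1}(Bv^t+c))+g(v^t)-D(\tilde\alpha^t),\qquad \tilde\alpha^t=-A^{-\top}\nabla\phi(w^{t-1}).
\]
The state just before the $t$-th coin flip is described by
\begin{align*}
x_t&=A(w^{t-1}-w_*), & z_t&=v^t-v_*, & e_t&=x_t-Bz_t,\\
\beta_t&=(\alpha^{t-1}-\alpha_*)/\rho+e_t, & u_t&=(\alpha_*-\tilde\alpha^t)/\rho, & r_t&=\beta_t+u_t .
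\end{align*}
The primal and dual residuals have sizes
\[
P_t=\left(\|e_t\|^2+\|z_t-z_{t-1}\|_G^2\right)^{1/2},\qquad R_t=\|r_t\| .
\]
Both Lyapunov functions below are corrections of
\begin{equation}
U_t=\|\beta_t-x_t\|^2+(1/m-1)\|x_t\|^2+\|z_t\|_G^2\ \ge0. \label{eq:U}
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\subsection{Standard Exact Steps}

\begin{theorem}\label{thm:std}
Let $h_0=0$ and suppose that $\eta=3m-2>0$. Define
\[
V_t=U_t+\frac{2-\eta}4\,R_t(R_t+P_t),\qquad
\theta=\min\left(\frac\eta{48},\ \frac\rho{4L},\ \frac\mu{4\rho}\right).
\]
Then for all $T\ge1$ we have $\E V_{T}\le(1-\theta)^{T-1}V_1$ and
\[
\E\,\Gap_{T+1}\le\frac3\eta\left(L+\frac{\rho^2}\mu\right)(1-\theta)^{T-1}V_1 .
\]
\end{theorem}

If $p\ge2/3$, then $\eta=1-3q(1-\eps)\ge\eps$. This gives the following consequence.

\begin{corollary}\label{cor:acc}
If $h_0=0$ and $p\ge2/3$, the expected duality gap converges linearly for every $\rho>0$, $h\ge L$ and $G\succeq0$. For $h=L$ and $\rho=\sqrt{L\mu}$, we have $\theta\ge1/(48(1+\sqrt\kappa))$.
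\end{corollary}

The proof also covers the limit $h=\infty$, in which the $w$-update is simply omitted. No regularity is needed there.

\begin{proposition}\label{prop:drop}
Let $\phi$ and $g$ be closed, proper and convex, and let $A$ and $B$ be arbitrary. Assume that \eqref{eq:kkt} has a solution and that the subproblems attain their minima. Run Algorithm~\ref{algo} with $h_0=0$, with an exact first step, and with every linearized step replaced by $w^t=w^{t-1}$. If $p\ge2/3$, then
\[
\sum_{t\ge2}\E\left[D_\phi(w_*,w^t)+D_g(v_*,v^{t+1})+\frac{(3p-2)\rho}4\|Aw^t-Bv^{t+1}-c\|^2\right]\le\frac\rho2V_2 ,
\]
where $V_2$ is as in Theorem~\ref{thm:std}, with $\eps=0$ and $u_2=(\alpha_*-\alpha^1)/\rho$. If $0<p<2/3$, there is a scalar problem on which $\E\|Aw^t-Bv^{t+1}-c\|^2$ is unbounded for every $\rho$.
\end{proposition}

\subsection{Preconditioned Exact Steps}

In the bounds of \cite{TZ}, a preconditioner in the exact step can only worsen the rate. Here it helps, because it lowers the threshold.

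\begin{theorem}\label{thm:pre}
There are absolute constants $c_0>0$ and $C_0\ge2$ with the following property. Let $G=0$, $p\ge1/4$ and $h_0\le h$, and suppose that
\[
S=(3p-1)\tau+q\eps\ \ge\ C_0\tau^2 .
\]
Then, with $\theta=c_0\min(S,\ \rho/L,\ \tau\mu/\rho)$, we have for all $T\ge1$
\[
\E\,\Gap_T\lesssim\frac1\tau\left(L+\frac{\rho^2}\mu\right)(1-\theta)^{T-1}
\left[\|\beta_1\|^2+\frac{\|x_1\|^2}\tau+P_1^2+\tau R_1^2\right].
\]
\end{theorem}

For fixed $p>1/3$, a small constant $\tau$ satisfies the condition, and the accelerated rate follows. At $p=1/3$ the entire margin $S=q\eps$ comes from the linearized steps. This produces the exponent $2/3$ below.

\subsection{Lower Bounds}
\label{sec:lower}

Fix $L\ge\mu>0$ and $G=0$. Given $p$ and $(\rho,h_0,h)$, define $\vartheta$ by
\[
1-\vartheta=\sup\ \limsup_{t\to\infty}\,(\E\,\Gap_t)^{1/t},
\]
where the supremum is over all problems with constants $L,\mu$ and all initial points. Let $N(p,\kappa)$ be the infimum of $1/\vartheta$ over all $\rho>0$, $h_0\ge0$, $h\ge L$ for which $\vartheta>0$. Let $N_0(p,\kappa)$ be the same infimum restricted to $h_0=0$.

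\begin{theorem}\label{thm:opt}
Uniformly in $p\in[0,1]$ and $\kappa\ge1$,
\[
N_0(p,\kappa)\asymp\sqrt\kappa+(2-3p)_+\,\kappa,\qquad
N(p,\kappa)\asymp
\begin{cases}
\min\left(\sqrt{\kappa/(3p-1)},\ \kappa^{2/3}\right), & p>1/3,\\[4pt]
\kappa^{2/3}+(1-3p)\,\kappa, & p\le1/3.
\end{cases}
\]
\end{theorem}

The upper bounds follow by choosing parameters in Theorems~\ref{thm:std} and~\ref{thm:pre}; see Appendix~\ref{app:tune}. We prove the lower bounds here. Suppose that $\vartheta>0$. We use scalar problems with $A=B=1$, $c=0$ and $w_*=v_*=\alpha_*=0$, and write
\[
\ell=L/\rho,\qquad \nu=\mu/\rho,\qquad \eps_0=1/(1+\ell)\ge\eps,\qquad m_2=p\tau^2+q\eps^2 .
\]
The argument allows any scalar $G\ge0$, so preconditioning the $v$-step does not avoid these bounds.

\subsubsection*{Mean square stability}

Let $g$ be the indicator of $\{0\}$ and $\phi(w)=\rho Qw^2/2$, where $0<Q\le\ell$. Then $z_t=0$, $\Gap_t=\rho Qx_t^2/2$, and
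\begin{equation}
\begin{pmatrix}x_{t+1}\\ \beta_{t+1}\end{pmatrix}=M\begin{pmatrix}x_t\\ \beta_t\end{pmatrix},\qquad
M=\begin{pmatrix}1-\xi Q&-\xi\\ 1-2\xi Q&1-2\xi\end{pmatrix}, \label{eq:M}
\end{equation}
where $\xi=\tau/(1+\tau Q)$ on an exact step and $\xi=\eps$ otherwise. The initial state is arbitrary, and $\beta_t=(x_t-x_{t+1})/\xi-Qx_t$. Hence $\limsup(\E[x_t^2+\beta_t^2])^{1/t}\le1-\vartheta$ for every initial state. Rank one matrices span the symmetric matrices, so the second moment map $\cT_Q(\Sigma)=\E\,M\Sigma M^\top$ has spectral radius at most $1-\vartheta$. Letting $Q\to0$ gives the same bound for $\cT_0$.

A direct computation shows that
\begin{equation}
\Sigma=\begin{pmatrix}m-\frac{m_2}2&\frac{m_2}{2m}\\[2pt] \frac{m_2}{2m}&1\end{pmatrix}
\quad\text{satisfies}\quad
\cT_0(\Sigma)-\Sigma=\chi\,\mathrm{diag}(0,1),\qquad \chi=\frac{m_2}m+\frac{3m_2}2-3m . \label{eq:Sigma}
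\end{equation}
Thus $\Sigma=-\chi\sum_{i\ge0}\cT_0^i(\mathrm{diag}(0,1))$. The sum is positive semi-definite and $\Sigma_{22}=1$, so $\chi<0$. In other words,
\begin{equation}
m_2(2+3m)<6m^2. \label{eq:ms}
\end{equation}
If $m\ge\eps$, then $pm_2\ge(p\tau)^2\ge(m-\eps)^2\ge m^2(1-2\eps/m)$. So \eqref{eq:ms} gives $(1-2\eps/m)(1+3m/2)\le3p$, and therefore
\begin{equation}
\tfrac32m+1-3p\le5\eps/m . \label{eq:lb1}
\end{equation}
This also holds for $m<\eps$, since the left side is at most $5/2$.

\subsubsection*{A slow dual mode}

Take $Q=\ell$ in \eqref{eq:M}. By Jensen's inequality, the squared spectral radius of $\E M$ is at most $1-\vartheta$. The matrix $I-\E M$ has trace $(\ell+2)\E\xi$ and determinant $\E\xi$. Whether its eigenvalues are real or complex, one of them has real part at most $2\det/\mathrm{trace}=2/(\ell+2)$. Hence $1-\vartheta\ge(1-2/(\ell+2))^2$, which gives
\begin{equation}
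\vartheta\le4\eps_0. \label{eq:lb2}
\end{equation}
If $\nu>1$, this yields $\vartheta\le4/\kappa$, and all the claimed lower bounds follow. So assume $\nu\le1$.

\subsubsection*{A slow primal mode}

Take $\phi=0$ and $g(v)=\mu v^2/2$. Each coin is independent of the current state, so the means satisfy
\[
\bar\beta_t=\nu\bar z_t+G(\bar z_t-\bar z_{t-1}),\qquad
\bar x_{t+1}=\bar x_t-m\bar\beta_t,\qquad
\bar\beta_{t+1}=\bar\beta_t+2\bar x_{t+1}-\bar x_t-\bar z_{t+1}.
\]
For $y>0$, this system has a solution proportional to $(1+y)^{-t}$, with $\bar z_t\ne0$, whenever
\[
y=(\nu-Gy)\left(m+(1-m)y^2\right).
\]
The right side exceeds the left at $y=0$. At $y=2\nu m$ it is at most $\nu m(1+4\nu^2m(1-m))\le y$. So there is a root in $(0,2\nu m]$, and the corresponding solution is realized by $w^0=\bar x_1$, $v^0=\bar z_0$, $\alpha^0=\rho(\bar\beta_1-\bar x_1+\bar z_1)$. Since $\E\,\Gap_t\ge\mu\bar z_t^2/2$, we get $1-\vartheta\ge(1+2\nu m)^{-2}$, and hence
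\begin{equation}
\vartheta\le4\nu m\le\frac{4m}{\eps_0\kappa}. \label{eq:lb3}
\end{equation}

\subsubsection*{Combining the three conditions}

By \eqref{eq:lb2} and \eqref{eq:lb3}, $\vartheta^2\kappa/16\le m\le1$ and $\eps/m\le4/(\vartheta\kappa)$. In particular $1/\vartheta\ge\sqrt\kappa/4$, and \eqref{eq:lb1} gives
\[
\tfrac32m+1-3p\le\frac{20}{\vartheta\kappa}.
\]
If $h_0=0$, then $m\ge p$, so $1/\vartheta\ge(2-3p)\kappa/40$. For general $h_0$ we use $m\ge\vartheta^2\kappa/16$. When $p\le1/3$, this gives both $\vartheta^3\kappa^2\le320$ and $1/\vartheta\ge(1-3p)\kappa/20$. When $p>1/3$, it gives $\vartheta^2\kappa\le32(3p-1)$ or $\vartheta^3\kappa^2\le640$. These are the lower bounds of Theorem~\ref{thm:opt}.

\subsubsection*{Sample paths}

By the Borel--Cantelli lemma, our upper bounds on the asymptotic rate also hold almost surely. A lower bound in expectation could instead be caused by rare runs. The next result shows that for small $p$, acceleration is lost on almost every run.

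\begin{proposition}\label{prop:as}
Let $h_0=0$, $G=0$ and $0<p\le1/5$. There is a constant $C_p$ such that, for every $\rho>0$ and $h\ge L$, some scalar problem with constants $L,\mu$ and some initial point satisfy $\limsup_t\Gap_t^{1/t}\ge1-C_p/\kappa$ almost surely.
\end{proposition}

\section{Numerical Illustration}
\label{sec:num}

Suppose that we keep the usual parameters $h_0=0$, $G=0$, $h=L$ and $\rho=\sqrt{L\mu}$, so that $\eps=1/(1+\sqrt\kappa)$. Then $m_2=(1+\eps)m-\eps$, and the number $\chi$ in \eqref{eq:Sigma} is positive exactly when
\begin{equation}
3(1-\eps)m^2-(2-\eps)m+2\eps<0. \label{eq:unstable}
\end{equation}
In that case the spectral radius of $\cT_0$ is at least one, by the argument after \eqref{eq:Sigma}. It cannot equal one. Otherwise the Perron--Frobenius theorem for cones would give $0\neq X\succeq0$ with $\cT_0^*X=X$. Pairing $X$ with \eqref{eq:Sigma} gives $X_{22}=0$, hence $X_{12}=0$, and then $X_{22}=m_2X_{11}$ forces $X=0$. So under \eqref{eq:unstable}, the expected gap in \eqref{eq:M} is unbounded for small $Q>0$ and a suitable initial point.

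The table evaluates \eqref{eq:unstable} and the condition $m>2/3$ of Theorem~\ref{thm:std}. Its entries come from these formulas, and no simulation is involved.
\begin{center}
\begin{tabular}{c|c|c}
$\sqrt\kappa$ & expected gap unbounded on some problem & linear convergence on every problem\\\hline
$9$ & $0.033\le p\le0.527$ & $p\ge0.630$\\
$99$ & $0.00021\le p\le0.656$ & $p\ge0.664$\\
$999$ & $0.0000021\le p\le0.665$ & $p\ge0.667$
\end{tabular}
\end{center}
Both pure methods converge with these parameters. Yet for large $\kappa$, inserting exact steps into linearized ADMM with a probability only slightly above $2/\kappa$ already destroys mean square stability.

\section{Conclusion}
\label{sec:concl}

Random mixtures of standard and linearized ADMM do not interpolate smoothly between the two rates of \cite{TZ}. For the expected duality gap, acceleration holds exactly when at least two thirds of the steps are exact, or more than one third if the exact steps may be preconditioned.

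Some questions remain. For almost sure rates with $h_0=0$, we have shown acceleration for $p\ge2/3$ and its failure for $0<p\le1/5$, but we have not located the transition. We have treated only preconditioners $H$ proportional to $A^\top A$, and only one coin for the whole vector $w$. Separate coins for the blocks of a separable $\phi$ would be the natural model for distributed computation.

\appendix

\section{One-Step Estimates}
\label{app:step}

Assume $\eps\le\tau$, as holds in Theorems~\ref{thm:std} and~\ref{thm:pre}. Put $\ell=L/\rho$ and $\nu=\mu/\rho$, and note that $\eps\ell\le1-\eps$. Define
\[
f(x)=\rho^{-1}D_\phi(w_*,w_*+A^{-1}x),\qquad \psi(z)=\rho^{-1}D_g(v_*,v_*+z).
\]
Both functions have minimum value zero at the origin. Moreover $f$ is $\ell$ smooth, $\psi$ is $\lambda/\rho$ strongly convex, and $u_t=\nabla f(x_t)$. Smoothness and convexity give, for every $y$,
\begin{equation}
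\frac{\|\nabla f(y)\|^2}{2\ell}\le f(y)\le\ip{y}{\nabla f(y)}-\frac{\|\nabla f(y)\|^2}{2\ell}. \label{eq:smooth}
\end{equation}

Fix $t\ge1$ and drop the index. A prime denotes time $t+1$, $\Delta X=X'-X$, and $z^-=z_{t-1}$. In one-step estimates, $\E$ is the expectation over the $t$-th coin only. Let $\delta=x'-x$ and $a=u'-u$. We write $d,x^+,u^+,a^+$ for the values of $\delta,x',u',a$ on an exact step, and $s$ for the value of $\delta$ on a linearized step. The optimality conditions and the multiplier update read
\begin{gather}
d=-\tau(\beta+u^+)=-\tau(r+a^+),\qquad s=-\eps(\beta+u)=-\eps r, \label{eq:wopt}\\
\beta'=\beta+\delta+e',\qquad \omega:=B^\top\beta+G(z^--z)\in\partial\psi(z). \label{eq:vopt}
\end{gather}
We also use the stacked quantities
\[
\hat B=(B;G^{1/2}),\qquad \hat e=(e;G^{1/2}(z^--z)),\qquad \hat\delta=(\delta;0).
\]
Thus $P=\|\hat e\|$ and $\|\hat B\|^2\le\lambda/\mu$.

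\begin{lemma}\label{lem:gap}
$\Gap\le\frac12(L+\rho^2/\mu)(R^2+P^2)$.
\end{lemma}
\begin{proof}
By \eqref{eq:kkt}, the primal suboptimality is $\rho[f(Bz)+\psi(z)]$, and the dual suboptimality is $\rho[f^*(u)+\psi^*(-B^\top u)]$. Therefore
\begin{align*}
\Gap/\rho&=[f(Bz)+f^*(u)-\ip{u}{Bz}]+[\psi(z)+\psi^*(-B^\top u)+\ip{B^\top u}{z}]\\
&\le\frac\ell2\|e\|^2+\frac\rho{2\lambda}\|\omega+B^\top u\|^2,
\end{align*}
by smoothness of $f$ and strong convexity of $\psi$. Finally, $\omega+B^\top u=\hat B^\top(r;G^{1/2}(z^--z))$.
\end{proof}

\begin{lemma}\label{lem:res}
The following hold for either outcome of the coin.
\begin{enumerate}
\item[(i)] $r'=r+a+\delta+e'$, \ $Z:=R^2-\|r+a\|^2\ge\|a\|^2$, \ and $\|\delta\|\le\tau R$.
\item[(ii)] $\ip{\hat e'+\hat\delta}{\hat e-\hat e'+\hat\delta}\ge0$ and $P'\le P+\|\delta\|$.
\end{enumerate}
On a linearized step we also have $R'\le(1-\eps)R+P'$.
\end{lemma}
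\begin{proof}
The formula for $r'$ follows from \eqref{eq:vopt}. On an exact step, $\ip{r+a}{a}=-\ip{d}{a}/\tau\le0$ by monotonicity of $\nabla f$. On a linearized step, cocoercivity gives $\|a\|^2\le\ell\ip{a}{s}\le-(1-\eps)\ip{a}{r}$. This implies both $\ip{r+a}{a}\le0$ and $\|(1-\eps)r+a\|\le(1-\eps)R$, and the latter proves the last claim of the lemma. In either case $Z=\|a\|^2-2\ip{r+a}{a}\ge\|a\|^2$. The bound on $\|\delta\|$ now follows from \eqref{eq:wopt}.

For (ii), \eqref{eq:vopt} gives $\omega'-\omega=\hat B^\top(\hat e'+\hat\delta)$, while $\hat B(z'-z)=\hat e-\hat e'+\hat\delta$. So the inner product is nonnegative by monotonicity of $\partial\psi$. It equals $\|\hat e/2+\hat\delta\|^2-\|\hat e'-\hat e/2\|^2$, and the triangle inequality gives $P'\le P+\|\delta\|$.
\end{proof}

Let $k=pq(\tau-\eps)/m$, so that $p\tau/m=p+k$, $q\eps/m=q-k$ and $0\le k\le q$. Define
\begin{gather*}
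Y=(p+k)\|u^+\|^2+(q-k)\|u\|^2,\qquad \cD=Y/\ell+2\nu\,\E\|\hat Bz'\|^2,\\
\Gamma=-(1/m-1)\,\E\|\delta\|^2-2k\ip{r}{d}-2k\eps R^2+q\eps(1-\eps)R^2 .
\end{gather*}

\begin{lemma}\label{lem:U}
We have $\E\Delta U\le-\cD-\E P'^2+\Gamma$. Moreover,
\begin{equation}
\|\beta\|^2\le2Y+2R^2,\qquad \|x\|^2+\|z\|_G^2\le3\,\E\left[\|\hat Bz'\|^2+P'^2\right]+3\tau^2R^2. \label{eq:obs}
\end{equation}
\end{lemma}
\begin{proof}
Write $U=\|\beta\|^2-2\ip{\beta}{x}+\|z\|_G^2+\|x\|^2/m$. From $x'=e'+Bz'$ and \eqref{eq:vopt},
\begin{align*}
\|\beta'\|^2-2\ip{\beta'}{x'}&=\|\beta+\delta\|^2-\|e'\|^2-2\ip{\beta'}{Bz'},\\
2\ip{\beta'}{Bz'}&=2\ip{\omega'}{z'}+\Delta\|z\|_G^2+\|z'-z\|_G^2 .
\end{align*}
Together with $\Delta\|x\|^2=2\ip{x'}{\delta}-\|\delta\|^2$, this gives
\[
\Delta U=-P'^2-2\ip{\omega'}{z'}-(1/m-1)\|\delta\|^2+2\ip{x'}{\beta+\delta/m}.
\]
By \eqref{eq:wopt}, the expectation of the last term is
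\[
-2k\ip{\beta}{d-s}-2(p+k)\ip{x^+}{u^+}-2(q-k)\ip{x+s}{u}.
\]
Substituting $\beta=r-u$ turns this into $-2k\ip{r}{d}-2k\eps R^2+X$, where
\begin{equation}
X=2k\ip{u}{d}-2q\ip{u}{s}-2(p+k)\ip{x^+}{u^+}-2(q-k)\ip{x}{u}. \label{eq:X}
\end{equation}
Convexity and \eqref{eq:smooth} give
\[
\ip{u}{d}\le f(x^+)-f(x)\le\ip{x^+}{u^+}-\frac{\|u^+\|^2+\|u\|^2}{2\ell},\qquad
\ip{x}{u}\ge\frac{\|u\|^2}\ell,\qquad \ip{x^+}{u^+}\ge\frac{\|u^+\|^2}\ell .
\]
Also $-2\ip{u}{s}\le\|u\|^2/\ell+\ell\eps^2R^2\le\|u\|^2/\ell+\eps(1-\eps)R^2$. Hence
\[
X\le-\frac{(2p+k)\|u^+\|^2+(q-k)\|u\|^2}\ell+q\eps(1-\eps)R^2\le-\frac Y\ell+q\eps(1-\eps)R^2 .
\]
Since $\ip{\omega'}{z'}\ge(\lambda/\rho)\|z'\|^2\ge\nu\|\hat Bz'\|^2$, the first claim follows.

For \eqref{eq:obs}, note that $\beta=r-u=(r+a^+)-u^+$, that $\|r+a^+\|\le R$, and that the weights in $Y$ sum to one. The second inequality follows from $(x;G^{1/2}z)=\hat Bz'+\hat e'-\hat\delta$.
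\end{proof}

\section{Proof of Theorem~\ref{thm:std}}
\label{app:std}

Here $\tau=1$. Let $n=1-m=q(1-\eps)$, so that $3n=1-\eta$ and $k=pn/m=p(1/m-1)$. The terms of $\Gamma$ that contain $d$ are $-k\|d\|^2-2k\ip{r}{d}\le kR^2$. Therefore
\begin{equation}
\Gamma\le n\left[\eps+\frac{p(1-2\eps)-q\eps^2}m\right]R^2\le n(1-\eps)R^2, \label{eq:Gamma1}
\end{equation}
because $p(1-2\eps)-q\eps^2=m(1-2\eps)-q\eps(1-\eps)$.

We absorb this error with $\Psi=\frac12R(R+P)$. On an exact step, \eqref{eq:wopt} and Lemma~\ref{lem:res}(i) give $r'=e'$. So $R'\le P'$ and
\[
\Psi'-P'^2\le0 .
\]
On a linearized step, Lemma~\ref{lem:res} gives $R'\le(1-\eps)R+P'$ and $P'\le P+\eps R$. The terms in $P'^2$ cancel, and
\[
\Psi'-P'^2\le\tfrac12(1-\eps)^2R^2+\tfrac32(1-\eps)RP'
\le(1-\eps)\left[(\tfrac12+\eps)R^2+\tfrac32RP\right].
\]
Averaging the two cases and adding \eqref{eq:Gamma1} yields the key inequality
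\begin{equation}
\E[\Psi'-P'^2]+\Gamma\le\tfrac32n\,(R^2+RP)=(1-\eta)\Psi . \label{eq:key}
\end{equation}

Recall that $V=U+(1-\eta/2)\Psi$. By Lemma~\ref{lem:U}, \eqref{eq:key} and $\Gamma\le2n\Psi$,
\begin{align}
\E\Delta V&\le-\cD-\frac\eta2\E P'^2+\Bigl(1-\frac\eta2\Bigr)\bigl(\E[\Psi'-P'^2]+\Gamma-\Psi\bigr)+\frac\eta2\Gamma\nonumber\\
&\le-\cD-\frac\eta2\E P'^2-\eta\Bigl(1-\frac\eta2-n\Bigr)\Psi
\ \le\ -\cD-\frac\eta2\left(\E P'^2+\Psi\right). \label{eq:dec}
\end{align}
The last step uses $1-\eta/2-n=2/3-\eta/6\ge1/2$.

On the other hand, $1+1/m\le5/2$ and $R^2\le2\Psi$, so \eqref{eq:obs} gives
\[
V\le2\|\beta\|^2+\tfrac52\left(\|x\|^2+\|z\|_G^2\right)+\Psi
\le4Y+\tfrac{15}2\E\|\hat Bz'\|^2+\tfrac{15}2\E P'^2+24\Psi .
\]
Comparing this with \eqref{eq:dec} term by term shows that $\E\Delta V\le-\theta V$. Iterating proves the first claim.

Finally, $V\ge\Psi/2\ge R^2/4$ and \eqref{eq:dec} imply $\E R_{T+1}^2\le4\E V_T$ and $\E P_{T+1}^2\le(2/\eta)\E V_T$. Lemma~\ref{lem:gap} and $\eta\le1$ give the bound on the gap.

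\section{Proof of Proposition~\ref{prop:drop}}

For $t\ge2$, redefine $u_t=(\alpha_*-\alpha^i)/\rho$, where $i<t$ is the most recent exact step. Let $F=D_\phi(w_*,\cdot)/\rho$. Optimality of $w^i=w^{t-1}$ gives $A^\top u_t\in\partial F(w^{t-1})$. Equations \eqref{eq:wopt} and \eqref{eq:vopt} hold with $\tau=1$ and $\eps=0$, so $m=p$ and $k=q$. Lemma~\ref{lem:res} remains valid, because $a=\delta=0$ on an omitted step and $\ip{d}{a^+}\ge0$ by monotonicity of $\partial F$.

Let $w$ and $w^+$ be the current point and the result of an exact step. The quantity \eqref{eq:X} now satisfies
\[
X=2q\ip{u}{d}-2\ip{x^+}{u^+}\le2q\,[F(w^+)-F(w)]-2F(w^+)=-2\,\E F(w^t).
\]
Also $\ip{\omega'}{z'}\ge\psi(z')$. So the first claim of Lemma~\ref{lem:U} holds with $\cD=2\E[F(w^t)+\psi(z')]$. The derivation of \eqref{eq:dec} is unchanged and is valid for $\eta=3p-2\ge0$. Summing \eqref{eq:dec} over $t\ge2$ proves the bound.

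For $0<p<2/3$, take the example of the introduction with $\alpha^0\ne0$, so that $w^1\neq0$. By \eqref{eq:geom}, there is $y\in(0,1)$ with $\E[j^2y^{j+1}]\ge1$. The lengths $j$ of successive runs of omitted steps are independent. Keeping only the times of exact steps gives
\[
\sum_{t\ge1}y^{t-1}\E(w^t)^2\ge(w^1)^2\sum_{i\ge0}\left(\E[j^2y^{j+1}]\right)^i=\infty .
\]
Thus $\E(w^t)^2$ is unbounded, while $v^t=0$ for all $t\ge1$.

\section{Proof of Theorem~\ref{thm:pre}}

We take $C_0=16000$, without trying to optimize it. Since $G=0$, we have $P=\|e\|$. Put
\[
\cR=\|e\|^2+\tau R^2,\qquad b=e'+\delta,\qquad J=2\ip{b}{e-e'+\delta}+\|e'-e\|^2,
\]
and let $Z^+$ be the value of $Z$ on an exact step. Lemma~\ref{lem:res}(ii) gives $J\ge\|e'-e\|^2$ and $\|b\|\le\|e\|+2\tau R$. Expanding $J$ gives the identity
\begin{equation}
\Delta\|e\|^2=2\ip{e}{\delta}+2\|\delta\|^2-J. \label{eq:e}
\end{equation}
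We estimate three quantities and then combine them.

\paragraph{The error term.}
With $m_2=p\tau^2+q\eps^2$, we have $\E\|\delta\|^2=m_2R^2-p\tau^2Z^+\le\tau^2R^2$. Also $-\ip{r}{d}\le\tau R^2$ and $k(\tau-\eps)=m_2/m-m$. Using $m_2\le\tau m$ and $p\tau\le m$, we obtain
\begin{equation}
\Gamma\le\left[\frac{m_2}m-2m+q\eps+\tau^2\right]R^2+\tau Z^+\le(p\tau-S+\tau^2)R^2+\tau Z^+. \label{eq:Gamma2}
\end{equation}

\paragraph{The Lagrangian.}
Let $\Lambda=f(x)+\psi(z)+\ip{\beta}{e}-\frac12\|e\|^2$. By convexity, $\Delta f\le\ip{u'}{\delta}$ and $\Delta\psi\le\ip{\beta'}{e-e'+\delta}$. Hence
\begin{align*}
\Delta\Lambda&\le\ip{r+a}{\delta}+\ip{b}{e+\delta}-\tfrac12\Delta\|e\|^2\\
&=\ip{r+a}{\delta}+\|e'\|^2+J-\tfrac12\|e'-e-\delta\|^2-\tfrac12\|\delta\|^2,
\end{align*}
where the equality uses \eqref{eq:e}. On an exact step, $\ip{r+a}{\delta}=-\tau(R^2-Z^+)$. On a linearized step this inner product is nonpositive, because $\|a\|^2\le Z\le R^2$. Therefore
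\begin{equation}
\E\Delta\Lambda\le\E\|e'\|^2+\E J-p\tau R^2+\tau Z^+. \label{eq:Lambda}
\end{equation}

\paragraph{The residuals.}
Let $W=\|e\|^2+mR^2$. By Lemma~\ref{lem:res}(i),
\[
\Delta(R^2)=-Z+2\ip{r+a}{b}+\|b\|^2\le-\tfrac12Z+2\ip{r}{b}+3\|b\|^2 .
\]
We combine this with \eqref{eq:e}, using $\E\delta=-mr-p\tau a^+$ and $b=e+(e'-e)+\delta$. The terms $\pm2m\ip{r}{e}$ cancel, and
\begin{align*}
\E\Delta W\le{}&-\E J-\tfrac12mpZ^+-2p\tau\ip{e}{a^+}+2m\,\E\ip{r}{e'-e}\\
&+\E\left[2\|\delta\|^2+2m\ip{r}{\delta}+3m\|b\|^2\right].
\end{align*}
Now use $p\tau\le m\le\tau$, together with
\[
-2p\tau\ip{e}{a^+}\le\tfrac14p^2\tau Z^++4\tau\|e\|^2,\qquad 2m\ip{r}{e'-e}\le\tfrac12J+2\tau^2R^2 .
\]
The expression in square brackets is at most $6\tau\|e\|^2+28\tau^2R^2$. It follows that
\begin{equation}
\E\Delta W\le-\tfrac12\E J-\tfrac14p^2\tau Z^++30\tau\cR. \label{eq:W}
\end{equation}

\paragraph{The Lyapunov function.}
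Let $\sigma=S/(2\tau)$. Since $C_0\tau^2\le S\le2p\tau$, we have $8000\tau\le\sigma\le1$. Define
\[
\tilde V=U+(1-\sigma)\Lambda+\sigma\|e\|^2+128\,W .
\]
Apply Lemma~\ref{lem:U} and \eqref{eq:Gamma2}--\eqref{eq:W}. The terms in $\E\|e'\|^2$ cancel. The coefficient of $\E J$ is negative, and that of $Z^+$ is at most $2\tau-32p^2\tau\le0$. What remains is
\begin{equation}
\E\Delta\tilde V\le-\cD-\sigma\|e\|^2-(S-\sigma p\tau)R^2+3841\,\tau\cR\le-\cD-\frac\sigma2\cR, \label{eq:dec2}
\end{equation}
where we used $S-\sigma p\tau\ge\sigma\tau$.

It remains to compare $\tilde V$ with the right side. We have $U=(1-m)\|\beta\|^2+\|x-m\beta\|^2/m\ge\frac12\|\beta\|^2$ and $\Lambda\ge-\frac12\|\beta\|^2-\|e\|^2$. Since $m\ge\tau/4$, this gives $\tilde V\ge\cR$. In the other direction, $f(x)\le\ip{u}{x}$ and $\psi(z)\le\ip{\beta}{Bz}$ give $\Lambda\le\ip{r}{x}\le\tau R^2+\|x\|^2/\tau$. By \eqref{eq:obs} and $P'\le\|e\|+\tau R$,
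\begin{equation}
\tilde V\lesssim\|\beta\|^2+\frac{\|x\|^2}\tau+\cR\lesssim Y+\frac{\E\|Bz'\|^2}\tau+\frac\cR\tau . \label{eq:upper2}
\end{equation}
Comparing \eqref{eq:dec2} with \eqref{eq:upper2} gives $\E\Delta\tilde V\le-c_0\min(1/\ell,\nu\tau,S)\,\tilde V$ for an absolute constant $c_0\in(0,1)$. Iterate this inequality, bound $\tilde V_1$ by the first part of \eqref{eq:upper2}, and apply Lemma~\ref{lem:gap} with $R^2+P^2\le\tilde V/\tau$.

\section{Proof of the Upper Bounds in Theorem~\ref{thm:opt}}
\label{app:tune}

We take $h=L$ throughout.

For $N_0$, let $\rho=yL$ with $y=\kappa^{-1/2}+2(2-3p)_+\le5$. Then $\eta=(y+3p-2)/(1+y)\ge y/12$. Theorem~\ref{thm:std} gives $\theta\gtrsim\min(y,1/(y\kappa))=1/(y\kappa)$, as required.

For $N$, put $\varpi=3p-1$. If $\varpi\ge1$ or $\varpi\le-1/6$, the bound follows from $N\le N_0$. Otherwise $p>1/4$ and $q>1/3$. Any pair $0<\eps\le\tau\le1/2$ is realized by $\rho=\eps L/(1-\eps)$ and $h_0=\rho(1/\tau-1)$. If also $S\ge C_0\tau^2$, Theorem~\ref{thm:pre} gives
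\[
\theta\gtrsim\min\left(S,\ \eps,\ \frac\tau{\eps\kappa}\right).
\]

If $\varpi\ge\kappa^{-1/3}$, take $\tau=\varpi/C_0$ and $\eps=\sqrt{\varpi/\kappa}/C_0\le\tau$. Then $S\ge C_0\tau^2+\eps/3$, and $1/\theta\lesssim\sqrt{\kappa/\varpi}\le\kappa^{2/3}$.

If $\varpi<\kappa^{-1/3}$, let $\zeta=\max(\kappa^{-1/3},-6\varpi)\le1$. Take $\tau=\kappa^{-1/3}/(6C_0)$ and $\eps=\zeta\tau$. Then $S\ge\eps/6\ge C_0\tau^2$, and $1/\theta\lesssim\max(\kappa^{2/3},\zeta\kappa)=\zeta\kappa$. This is the claimed order in the remaining range.

\section{Proof of Proposition~\ref{prop:as}}

\paragraph{Small penalties.}
Use the problem in \eqref{eq:M} with $Q\in[1/4,3/4]$. After every exact step $r=x$, and we start from $x=r=1$. Let $(X_j,Y_j)$ be the value of $(x,r)$ after $j$ consecutive linearized steps from $(1,1)$. Then
\[
X_{j+1}=X_j-\eps Y_j,\qquad Y_{j+1}=(1-\eps(1+Q))Y_j+X_{j+1}.
\]
A run of $j$ linearized steps followed by an exact step multiplies $x$ by $\pi_j(Q)/(1+Q)$, where
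\[
\pi_j(Q)=(1+Q)X_j-Y_j=Q-\sum_{i=1}^jX_i .
\]
Define $\Phi_\eps(Q)=\sum_{j\ge0}pq^j\log\bigl(|\pi_j(Q)|/(1+Q)\bigr)$. The positive part of this series converges uniformly, since $\log|\pi_j|\lesssim j+1$.

For $\eps=0$ we have $\pi_j=Q-j$. At $Q=1/2$ the multiplier has modulus $1/3$ for $j\le1$, modulus $1$ for $j=2$, at least $5/3$ for $j\ge3$, and at least $3$ for $j\ge5$. Thus for $q\ge4/5$,
\[
\Phi_0(1/2)\ge-(1-q^2)\log3+q^3\log\tfrac53+q^5\log\tfrac95>0.05 .
\]
Choose a closed interval $I\subset[1/4,3/4]$ around $1/2$ on which $\Phi_0>0$.

Let $\eps$ be small. For $j\le\eps^{-1/4}$, induction gives $0\le Y_j\le j+1$ and $1-\eps j^2\le X_j\le1$. Hence $|\pi_j(Q)-(Q-j)|\le\eps^{1/4}$, while $|Q-j|\ge1/4$. For $j\ge3$, $\pi_j$ is a polynomial of degree $j-1$ whose leading coefficient has modulus $\eps^j$. The mean of $\log|Q-Q_0|$ over $Q\in I$ is at least $\log(|I|/2)-1$ for every complex $Q_0$. So the mean of $\log|\pi_j|$ over $I$ is at least $j\,[\log\eps+\log(|I|/2)-1]$. The sum of these lower bounds over $j>\eps^{-1/4}$, with weights $pq^j$, tends to zero as $\eps\to0$. Therefore
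\[
\liminf_{\eps\to0}\int_I\Phi_\eps\ge\int_I\Phi_0>0 .
\]
It follows that there is $\eps_p\in(0,1/2)$ such that, for each $\eps\le\eps_p$, some $Q\in I$ has $\Phi_\eps(Q)>0$.

If $\rho\le\eps_pL$, then $\eps\le\eps_p$ and $Q\le\ell$, so this problem belongs to the class. The multipliers of successive runs are independent and identically distributed. By the strong law of large numbers, $|x_t|\to\infty$ along the exact steps almost surely. Hence $\limsup\Gap_t^{1/t}\ge1$.

\paragraph{Large penalties.}
Let $\rho>\eps_pL$, so that $\nu<1/(\eps_p\kappa)$, and set $C_p=4/\eps_p$. The claim is trivial if $\nu>1/4$. Otherwise take $\phi=0$, $g(v)=\mu v^2/2$, $w^0=1$ and $\alpha^0=0$. With $y=\alpha^{t-1}/\rho$ and $\xi\in\{1,\eps\}$, the iteration is
\[
z=\frac{x+y}{1+\nu},\qquad x'=x-\xi\nu z,\qquad y'=(1-\xi)\nu z .
\]
If $0\le y\le x$, then $x'\ge(1-2\nu)x\ge2\nu x\ge y'\ge0$. So on every sample path $z_t\ge(1-2\nu)^{t-1}/(1+\nu)$. Since $\Gap_t\ge\mu z_t^2/2$, we conclude that $\limsup\Gap_t^{1/t}\ge1-4\nu\ge1-C_p/\kappa$.

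\end{document}
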